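# Approximately symbolic models for control-affine systems: input margin and the depth of Lie brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Dimarogonas showed that a nonlinear system is approximately simulated by its lattice abstraction when a control interface makes a Lyapunov function of the two states decrease. We weaken this hypothesis for control-affine systems with smooth input fields and Lipschitz drift, on a compact workspace or under uniform bounds. The Lyapunov inequality may use, as additional inputs, all Lie brackets of the input fields of nesting depth at most $k$. If these brackets span the state space, no stability hypothesis remains. A causal dynamic interface then attains state precision $\varepsilon$ with mesh $\varepsilon/3$, under disturbances of size $\delta$, by changing the bounded abstract input by $O((\varepsilon+\delta)\varepsilon^{-k})$. Classical oscillatory constructions give $r-1$ in place of $k$, where $r$ is the bracket length needed, and $k$ can be as small as $\log_2 r$. For the least such $k\ge1$, under a constant rank condition, no controller improves this order. This holds for every drift when $\delta$ exceeds a fixed multiple of $\varepsilon$, and for a suitable drift for all $\delta\ge0$, however fine the mesh.

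## I. Introduction

A symbolic model replaces the states of a control system by a discrete set, on which controllers for logical specifications can be computed. Such a controller can be used if the concrete system is able to reproduce the abstract behavior within a prescribed error and with its available inputs.

Approximately bisimilar models exist under incremental stability [3], and one-sided versions exist under incremental stabilizability [4]. Without such properties, one usually turns to nondeterministic sampled models [5]. Yu and Dimarogonas [1] avoided time sampling by joining the system to its lattice abstraction through a control interface in the sense of [6]. Their main result [1, Theorem 3] derives approximate simulation from a Lyapunov function and an admissible interface, and [2] extends it to disturbed systems. For incrementally quadratic systems satisfying a matrix inequality, they obtain admissibility by reserving an input margin proportional to the mesh. Recent interface constructions likewise assume a smooth incremental Lyapunov function [7], or treat input constraints for linear systems [8]. The Lyapunov hypothesis of [2] fails even for the unicycle (Proposition 1).

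This paper improves the theorem of [1], for control-affine systems satisfying Assumption 1, in three respects.

1. The Lyapunov inequality is required only for a system extended by the brackets of depth at most $k$. The original hypothesis, in the pointwise form of [2], is the case $k=0$.
2. The brackets are realized by an oscillation of amplitude $\ell$ with gain $O(\ell^{-k})$, without any rank assumption. The interface becomes dynamic, but it reads only the signals used in [1].
3. The exponent $k$ is optimal wherever the brackets of smaller depth have constant rank and fail to span. This holds even for controllers that know the future.

Using brackets as virtual inputs is a classical idea, developed by Sussmann and Liu [9], [10], and brackets enter Lyapunov inequalities in [14]. The closest work to ours is the transverse function method of Morin and Samson [11], [12]. We borrow from it the change of variables and the form of the oscillation, a product of flows indexed by angles.

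The constructions in [9]–[12] are scaled by bracket *length*, and realize a bracket of length $r$ with gain of order $\ell^{1-r}$. That order is optimal when errors are measured in the sub-Riemannian distance [13]. Approximate simulation measures them in the Euclidean distance, for which we show that the governing quantity is bracket *depth*. We know of no earlier form of this upper bound or of its matching lower bound. The latter rests on a finite-order version of the Frobenius theorem, in the tradition of Cartan's derived systems [15].

Section II fixes the setting. Section III introduces the extended Lyapunov condition and constructs the interface. Section IV proves the simulation theorem and the lower bounds. Section V treats two classes of systems, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball, and $\mathbb T^N$ for the $N$-torus. For a set $K$, let $K^a=K+a\mathbb B$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$, and $XZ$ is the derivative of a function $Z$ along $X$. All signals are measurable.

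The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $\varepsilon,\eta,\delta,\ell$. We write $a\asymp b$ when $cb\le a\le Cb$.

### B. System properties

The concrete system is
$$
\Sigma:\quad \dot x=f(x,u)+d,\qquad y=h(x),\qquad f(x,u)=f_0(x)+G(x)u. \tag{1}
$$
Here $x\in\mathbb R^n$, $u\in U\subseteq\mathbb R^m$ and $G=[g_1,\dots,g_m]$. The disturbance satisfies $\|d(t)\|\le\delta$, and [1] corresponds to $\delta=0$. We fix a nonempty closed workspace $K\subseteq\mathbb R^n$ and a nonempty bounded set $U'\subseteq U$ of abstract inputs.

**Assumption 1.** The drift $f_0$ is locally Lipschitz and the $g_i$ are smooth. On $K^3$, the drift is bounded and Lipschitz, and each derivative of each $g_i$, including that of order zero, is bounded.

The bounds are automatic when $K$ is compact.

As in [1], let $[\mathbb R^n]_\eta=(2\eta/\sqrt n)\mathbb Z^n$ for $\eta>0$. Let $Q_\eta$ select a nearest lattice point by a fixed rule, so that $\|z-Q_\eta(z)\|\le\eta$. The abstract system is
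$$
\Sigma':\quad q=Q_\eta(z),\qquad \dot z=f(z,v),\qquad z(0)=q_0\in[\mathbb R^n]_\eta, \tag{2}
$$
with output $h(q)$. An input $v:[0,\tau[\to U'$, with $\tau\le\infty$, is *feasible* from $q_0$ if $z$ remains in $K$. The set of initial pairs is
$$
\hat X_0=\{(x_0,q_0)\in\mathbb R^n\times[\mathbb R^n]_\eta:\ \|x_0-q_0\|\le\eta\}.
$$

Define finite families of vector fields by
$$
\mathcal G_0=\{g_1,\dots,g_m\},\qquad
\mathcal G_{j+1}=\mathcal G_j\cup\{[X,Y]:X,Y\in\mathcal G_j\}.
$$
The members of $\mathcal G_j$ are the brackets of *depth* at most $j$. Let $G_j(x)$ be the matrix having them as columns, and let $\Delta_j(x)$ be its range.

A bracket of depth $j$ has length at most $2^j$, and $\Delta_j$ contains all brackets of length at most $j+1$. Hence the least spanning depth $k$ and the least spanning length $r$ satisfy
$$
\lceil\log_2r\rceil\le k\le r-1. \tag{3}
$$

## III. Lyapunov functions with virtual inputs

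We extend the Lyapunov condition of [1] by an input $w$ acting along $\mathcal G_k$.

**Definition 1.** A $C^1$ function $V(x,z)$ is a *Lyapunov function of depth $k$ and radius $r_0$* if there are

- maps $u_v(v,x,q)$ and $w_v(v,x,q)$, Borel in $v$ and locally Lipschitz in $x$ uniformly in $v$,
- functions $\underline\alpha,\bar\alpha\in\mathcal K_\infty$ and constants $\gamma>0$, $\sigma\ge0$,

such that, whenever $z\in K$, $\|x-z\|\le r_0$, $v\in U'$ and $q=Q_\eta(z)$,
$$
\underline\alpha(\|x-z\|)\le V(x,z)\le\bar\alpha(\|x-z\|), \tag{4}
$$
$$
\frac{\partial V}{\partial x}\big(f(x,u_v)+G_k(x)w_v\big)+\frac{\partial V}{\partial z}f(z,v)\le-\gamma V+\sigma. \tag{5}
$$

**Remark 1.** With $w_v=0$, $K=\mathbb R^n$ and $r_0=\infty$, this is the C-$\Omega$-GPS Lyapunov condition of [1], imposed pointwise as in [2].

The next statement is a version of Brockett's obstruction [16]. It shows that virtual inputs are needed for nonholonomic systems.

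**Proposition 1.** Suppose that $f_0=0$, that $0\in U'$, and that $G(x)$ has rank $m<n$ for every $x$. Then there is no Lyapunov function of depth $0$ and infinite radius.

**Proof:** Fix $z\in K$, take $v=0$, and put $W=V(\cdot,z)$. By (4) and (5), $G^T\nabla W\ne0$ outside some ball. The gradient of a coercive $C^1$ function with a bounded set of critical points has Brouwer degree $1$ on large balls [17].

The kernels of $G(x)^T$ form a vector bundle of positive rank over $\mathbb R^n$, which is trivial. Hence there is a continuous, nowhere vanishing field $\alpha$ with $G^T\alpha=0$. Its degree is $0$. Applying $G^T$ shows that the homotopy $t\nabla W+(1-t)\alpha$ has no zero on a large sphere, a contradiction. $\square$

We now show how $\Sigma$ can realize the virtual inputs.

**Theorem 1.** Suppose Assumption 1 holds, and let $k\ge0$. There are $N$ and $C_k$ with the following property. For every $\ell\in(0,1]$ there are a smooth map $\Phi:\mathbb R^n\times\mathbb T^N\to\mathbb R^n$ and smooth matrices $R(\bar x,\theta)$, $S(\bar x,\theta)$ such that each $\Phi(\cdot,\theta)$ is a diffeomorphism moving points by at most $\ell$. Moreover, with $J=\partial\Phi/\partial\bar x$ and $\Phi_\theta=\partial\Phi/\partial\theta$, for all $\bar x\in K^1$, $\theta\in\mathbb T^N$ and $u\in\mathbb R^m$,
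$$
\|J^{-1}-I\|\le\ell,\qquad \|J^{-1}f(\Phi,u)-f(\bar x,u)\|\le\ell(1+\|u\|), \tag{6}
$$
$$
\big\|J^{-1}\big(G(\Phi)R-\Phi_\theta S\big)-G_k(\bar x)\big\|\le\ell,\qquad \|R\|\le C_k\ell^{-k}. \tag{7}
$$

**Proof:** For $k=0$, take $N=0$, $\Phi=\mathrm{id}$ and $R=I$. Let $k\ge1$.

Multiply $f_0$ and the $g_i$ by a smooth cutoff with bounded derivatives, equal to one on $K^2$ and supported in the interior of $K^3$. We may then assume that the bounds of Assumption 1 hold on $\mathbb R^n$. It suffices to obtain $C\ell$ in place of each error bound $\ell$, since $\ell$ can afterwards be replaced by $\ell/C$.

*Step 1: the map.* For each $j=0,\dots,k-1$, take all ordered pairs of members of $\mathcal G_j$ and assign them the *level* $j$. A pair may thus occur at several levels. List them as $(X_i,Y_i)$, $i=1,\dots,N$, in order of nonincreasing level. Put
$$
\kappa=2^{-9},\qquad \ell_i=\kappa^i\ell,\qquad W_i=\cos\theta_i\,X_i+\sin\theta_i\,Y_i .
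$$
Starting at $\bar x$, follow $W_1$ for time $\ell_1$, then $W_2$ for time $\ell_2$, and so on. Let $\Phi(\bar x,\theta)$ be the endpoint of this curve of $N$ arcs.

The total time is less than $\ell$. Gronwall's inequality therefore gives the displacement bound and (6), with $C\ell$ in place of $\ell$.

*Step 2: covectors along the curve.* Fix $\bar p\in\mathbb R^n$ and transport it along the curve by $p'=-DW_i^Tp$. Its final value is $J^{-T}\bar p$. On arc $i$, every vector field $X$ satisfies
$$
(p^TX)'=p^T[W_i,X]. \tag{8}
$$
Let $\Gamma_j$ be the final part of the curve, consisting of the endpoint and the arcs of level less than $j$. Thus $\Gamma_0$ is the endpoint, and $\Gamma_k=\Gamma_{k+1}$ is the whole curve. Define
$$
M_j=\max_{\Gamma_j}\ \max_{X\in\mathcal G_j}|p^TX|\quad(0\le j\le k+1),\qquad
b=\|\Phi_\theta^TJ^{-T}\bar p\|.
$$
For $j<k$, let $\nu_j$ be the smallest $\ell_i$ of level $j$, and put $\nu_k=\ell$. We claim that, for $0\le j<k$,
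$$
M_{j+1}\le\frac{8M_j}{\nu_j}+4\kappa\nu_{j+1}M_{j+2}+\frac{4b}{\nu_j^2}. \tag{9}
$$

Consider an arc $i$ of level $j$, parametrized by $s\in[0,\ell_i]$. On it, set
$$
\varphi(s)=p^T(-\sin\theta_i\,X_i+\cos\theta_i\,Y_i).
$$
By (8), $\varphi'=p^T[X_i,Y_i]$. Variation of constants and integration by parts give
$$
\bar p^TJ^{-1}\frac{\partial\Phi}{\partial\theta_i}
=\int_0^{\ell_i}\varphi\,ds
=\ell_i\varphi(\ell_i)-\int_0^{\ell_i}s\varphi'(s)\,ds.
$$
By the mean value theorem for integrals, at some point of the arc
$$
|p^T[X_i,Y_i]|\le\frac{2|\varphi(\ell_i)|}{\ell_i}+\frac{2b}{\ell_i^2}.
$$

The later arcs have level at most $j$ and total duration at most $\kappa\ell_i/(1-\kappa)$. On them, (8) gives $|(p^TX)'|\le\sqrt2M_{j+1}$ for $X\in\mathcal G_j$. Comparing with the endpoint, and using $\sqrt2/(1-\kappa)<2$, we get
$$
|\varphi(\ell_i)|\le2(M_j+2\kappa\ell_iM_{j+1}).
$$
Consequently, each bracket $X$ of two members of $\mathcal G_j$ satisfies
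$$
|p^TX|\le\frac{4M_j}{\nu_j}+8\kappa M_{j+1}+\frac{2b}{\nu_j^2} \tag{10}
$$
at some point of $\Gamma_{j+1}$. The remaining members of $\mathcal G_{j+1}$ belong to $\mathcal G_j$, and satisfy (10) at the endpoint.

The duration of $\Gamma_{j+1}$ is at most $\kappa\nu_{j+1}/(1-\kappa)$. By (8), for $X\in\mathcal G_{j+1}$ the function $p^TX$ varies on $\Gamma_{j+1}$ by at most $2\kappa\nu_{j+1}M_{j+2}$. Add this to (10), take the maximum, and use $8\kappa\le1/2$. This proves (9).

*Step 3: solving the recurrence.* Put $\pi_j=\prod_{i=0}^{j-1}(\nu_i/32)$ and $m_j=\pi_jM_j$. Since $128\kappa=1/4$, multiplying (9) by $\pi_{j+1}$ gives
$$
m_{j+1}\le\tfrac14m_j+\tfrac14m_{j+2}+b/\nu_0 .
$$
Hence $m^*=\max_{1\le j\le k}m_j$ satisfies
$$
m^*\le\tfrac12m^*+\tfrac14(m_0+m_{k+1})+b/\nu_0,
$$
and so $m_k\le m_0+m_{k+1}+2b/\nu_0$.

Each $\nu_j$ is a fixed multiple of $\ell$, and $M_{k+1}\le C\|\bar p\|$. Divide by $\pi_k\asymp\ell^k$, and recall that $\Gamma_k$ contains the starting point. We obtain
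$$
\|G_k(\bar x)^T\bar p\|\le C\Big(\ell^{-k}\|G(\Phi)^TJ^{-T}\bar p\|+\ell^{-k-1}b+\ell\|\bar p\|\Big). \tag{11}
$$

*Step 4: duality.* Consider the block matrix
$$
B=\big[\ \ell^{-k}J^{-1}G(\Phi),\ \ -\ell^{-k-1}J^{-1}\Phi_\theta,\ \ \ell I_n\ \big].
$$
It has full row rank, and (11) says that $\|G_k^T\bar p\|\le C\|B^T\bar p\|$ for every $\bar p$. The matrix $F=B^T(BB^T)^{-1}G_k$ is smooth and satisfies $BF=G_k$.

Given a vector $\zeta$, take $\bar p=(BB^T)^{-1}B\zeta$. Then $B^T\bar p$ is an orthogonal projection of $\zeta$, so
$$
\|F^T\zeta\|=\|G_k^T\bar p\|\le C\|\zeta\|.
$$
Split $F$ into row blocks $F_1,F_2,F_3$ matching the blocks of $B$. Set $R=\ell^{-k}F_1$ and $S=\ell^{-k-1}F_2$. The error in (7) equals $\|\ell F_3\|\le C\ell$, and $\|R\|\le C\ell^{-k}$. $\square$

**Remark 2.** A loop of size $\ell$, in two directions that are each available at speed $s$, produces their bracket at speed about $\ell s$. This explains one factor $\ell$ per level of nesting. However, errors made at one level are amplified by the gains of the others. Inequality (9) shows that a constant ratio between successive amplitudes is enough to control them.

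Given $u_v$ and $w_v$, we use the interface
$$
\begin{aligned}
\bar x&=\Phi(\cdot,\theta)^{-1}(x), & w&=w_v(v,\bar x,q),\\
u&=u_v(v,\bar x,q)+R(\bar x,\theta)w,\qquad & \dot\theta&=S(\bar x,\theta)w,\quad\theta(0)=0 .
\end{aligned} \tag{12}
$$
Its internal state is $\theta$. It reads only the current values of $v$, $x$ and the quantized state $q$.

**Proposition 2.** Under (12), as long as $\bar x\in K^1$,
$$
\dot{\bar x}=f(\bar x,u_v)+G_k(\bar x)w+e,\qquad
\|e\|\le\delta+\ell\big(1+\|u_v\|+\|w\|+\delta\big). \tag{13}
$$

**Proof:** Differentiating $x=\Phi(\bar x,\theta)$ gives
$$
J\dot{\bar x}=f(\Phi,u_v)+\big(G(\Phi)R-\Phi_\theta S\big)w+d.
$$
Now apply (6) and (7). $\square$

## IV. Symbolic models

We keep the terminology of [1], and add a workspace and disturbances.

**Definition 2.** The system $\Sigma$ is *$\varepsilon$-approximately simulated by $\Sigma'$ on $K$, with disturbance level $\delta$*, if some causal interface ensures
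$$
u(t)\in U,\qquad \|h(x(t))-h(q(t))\|\le\varepsilon\qquad(t\in\operatorname{dom}v)
$$
for all $(x_0,q_0)\in\hat X_0$, all feasible $v$, and all $d$ with $\|d\|_\infty\le\delta$.

**Assumption 2.** The output map $h$ is Lipschitz with constant $\rho>0$.

Our main result is the following.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $V$ be a Lyapunov function of depth $k$ and radius $r_0\le1$. On the set where (5) is imposed, let
$$
\|\partial V/\partial x\|\le\Lambda,\qquad \|u_v\|\le b_u,\qquad \|w_v\|\le b_w.
$$
For $\ell\in(0,1]$, put
$$
E=\underline\alpha^{-1}\left(\max\left\{\bar\alpha(\eta+\ell),\ \frac{\sigma+\Lambda\big(\delta+\ell(1+b_u+b_w+\delta)\big)}{\gamma}\right\}\right).
$$
Assume that
$$
E<r_0,\qquad E+\ell+\eta\le\varepsilon/\rho,\qquad u_v+C_kb_w\ell^{-k}\,\mathbb B\subseteq U, \tag{14}
$$
where the inclusion holds on the same set. Then $\Sigma$ is $\varepsilon$-approximately simulated by $\Sigma'$ on $K$, with disturbance level $\delta$, through the interface (12).

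**Proof:** Initially, $\|\bar x-z\|\le\eta+\ell$. This is less than $r_0$, because $E<r_0$ and $\underline\alpha(r_0)\le\bar\alpha(r_0)$.

In the variables $(\bar x,\theta)$, the closed loop is a Carathéodory equation that is locally Lipschitz in the state. Its solution is unique and continues as long as $\|\bar x-z\|<r_0$. During this time, (5) and (13) give
$$
\frac{d}{dt}V(\bar x,z)\le-\gamma V(\bar x,z)+\sigma+\Lambda\big(\delta+\ell(1+b_u+b_w+\delta)\big)
$$
almost everywhere. By comparison and (4), $\|\bar x-z\|\le E<r_0$. The solution therefore exists on all of $\operatorname{dom}v$, and
$$
\|x-q\|\le\|x-\bar x\|+\|\bar x-z\|+\|z-q\|\le\ell+E+\eta\le\varepsilon/\rho .
$$
Finally, $\|Rw\|\le C_kb_w\ell^{-k}$, so $u\in U$ by (14). $\square$

**Remark 3.** For $k=0$ and $w_v=0$, one may take $\ell=0$, and (12) is the static interface of [1]. If also $\delta=0$, the proof needs neither the uniform bounds nor $r_0\le1$. The precision condition becomes
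$$
\underline\alpha^{-1}\big(\max\{\bar\alpha(\eta),\sigma/\gamma\}\big)+\eta\le\varepsilon/\rho .
$$
This follows from the condition of [1, Theorem 3], and does not require the subadditivity of $\underline\alpha^{-1}$ assumed there.

We next show that the exponent in (14) cannot be reduced. From now on, $h$ is the identity. The upper bounds below extend to Lipschitz $h$ on replacing $\varepsilon$ by $\varepsilon/\rho$.

**Definition 3.** The *optimal margin* $\mu^*(\varepsilon,\eta,\delta)$ is the infimum of the numbers $\mu$ with the following property. For all $(x_0,q_0)\in\hat X_0$, all feasible $v$, and all $d$ with $\|d\|_\infty\le\delta$, some $\mathbb R^m$-valued input $u$ satisfies $\|u-v\|_\infty\le\mu$ and $\|x-q\|_\infty\le\varepsilon$.

**Remark 4.** Here $u$ may depend on the whole future of $v$ and $d$, so lower bounds on $\mu^*$ apply to every interface. Moreover, $u\in U$ implies $\|u-v\|\le\operatorname{diam}U$, so they also bound the size of $U$ from below.

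**Assumption 3.** One has $k\ge1$. Near some interior point $z_*$ of $K$, the distributions $\Delta_0,\dots,\Delta_{k-1}$ have constant rank and $\Delta_{k-1}\ne\mathbb R^n$.

Such a point exists whenever $\Delta_{k-1}\ne\mathbb R^n$ on a nonempty open subset of $K$, since ranks are locally constant on an open dense set.

**Proposition 3.** Suppose Assumption 3 holds. Let $\alpha(z)$ be a smooth field near $z_*$ with $\alpha^TG_{k-1}=0$. Then there is a smooth function $Z(x,z)$ such that, uniformly near $(z_*,z_*)$,
$$
Z(x,z)=\alpha(z)^T(x-z)+O(\|x-z\|^2),\qquad
\frac{\partial Z}{\partial x}G(x)=O(\|x-z\|^k). \tag{15}
$$

**Proof:** Vector fields act on the variable $x$. By downward induction on $j$, we construct $Z$ with the stated linear part and
$$
XZ=O(\|x-z\|^{k-j})\qquad\text{for all }X\in\mathcal G_j. \tag{16}
$$
For $j=k-1$, take $Z=\alpha(z)^T(x-z)$.

Suppose that (16) holds for $j+1$, and put $s=k-j-1\ge1$. Choose a local frame $X_1,\dots,X_{n_j}\in\mathcal G_j$ of $\Delta_j$. Choose affine coordinates $\xi$, centered at $z$ and depending smoothly on $z$, in which $X_a(z)=\partial/\partial\xi_a$.

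Each $X_aZ$ is $O(\|\xi\|^s)$. Let $H_a$ be its homogeneous Taylor term of degree $s$. The term of degree $s-1$ in $[X_a,X_b]Z$ is $\partial_aH_b-\partial_bH_a$. It vanishes, because $[X_a,X_b]\in\mathcal G_{j+1}$. Therefore
$$
P(\xi)=\int_0^1\sum_{a=1}^{n_j}\xi_aH_a(t\xi_1,\dots,t\xi_{n_j},\xi_{n_j+1},\dots,\xi_n)\,dt
$$
is homogeneous of degree $s+1\ge2$ and satisfies $\partial_aP=H_a$ for $a\le n_j$.

It follows that $X_a(Z-P)=O(\|\xi\|^{s+1})$. Every member of $\mathcal G_j$ is a smooth combination of the $X_a$, so $Z-P$ satisfies (16) for $j$. Its linear part is that of $Z$, and all coefficients depend smoothly on $z$. $\square$

**Theorem 3.** Suppose Assumptions 1 and 3 hold. In each of the following cases there are $c,D,\varepsilon_0>0$ such that the stated bound holds for $0<\eta\le\varepsilon\le\varepsilon_0$.

i) For any drift,
$$
\mu^*(\varepsilon,\eta,\delta)\ge c\,\delta\,\varepsilon^{-k}\qquad\text{whenever }\delta\ge D\varepsilon.
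$$

ii) Let $z_*=0$ and $0\in U'$. Let $f_0(x)=\|x\|\alpha_0$ near $0$, where $\alpha_0$ is a unit vector orthogonal to $\Delta_{k-1}(0)$. Then
$$
\mu^*(\varepsilon,\eta,\delta)\ge c(\varepsilon+\delta)\varepsilon^{-k}\qquad\text{for all }\delta\ge0.
$$

iii) Let $z_*=0$ and $0\in U'$. Let $f_0$ be $C^2$ with $f_0(0)=0$, and let the pair $(Df_0(0),G_{k-1}(0))$ have an uncontrollable eigenvalue with positive real part. Then
$$
\mu^*(\varepsilon,\eta,0)\ge c\,\eta\,\varepsilon^{-k}\qquad\text{whenever }\eta\ge D\varepsilon^2.
$$

**Proof:** By constancy of rank, every vector orthogonal to $\Delta_{k-1}(z_*)$ extends to a field $\alpha$ as in Proposition 3. In each case we choose $x_0,q_0,v,d$ and consider an input with $\|u-v\|_\infty\le\mu$ and $\|x-q\|_\infty\le\varepsilon$.

i) Take $\alpha$ of unit length, a constant $v\in U'$, and $x_0=q_0=Q_\eta(z_*)$. For small $\varepsilon_0$ there is a fixed $T>0$ such that $z$ stays on $[0,T]$ in a small ball about $z_*$, contained in $K$, near which (15) is valid. Put $d(t)=\delta\alpha(z(t))$. Then $\|x-z\|\le2\varepsilon$, and
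$$
\frac d{dt}Z(x,z)=\big(Z_xf(x,v)+Z_zf(z,v)\big)+Z_xG(x)(u-v)+Z_xd .
$$
The first term is Lipschitz in $(x,z)$. It vanishes for $x=z$, because $Z(z,z)\equiv0$. The last term is at least $\delta/2$ for small $\varepsilon_0$. Hence
$$
\dot Z\ge\delta/2-C\varepsilon-C\mu\varepsilon^k.
$$
Since $|Z|\le C\varepsilon$, integration over $[0,T]$ gives
$$
C\mu\varepsilon^k\ge\delta/2-C\varepsilon(1+1/T).
$$
The right side is at least $\delta/4$ when $D$ is large enough.

ii) Take $q_0=0$ and $v=0$ on $[0,\infty)$, so that $z=q=0$. Take $x_0=\eta\alpha_0$ and $d=\delta\alpha_0$. Write $Z(x)=Z(x,0)$, where $\alpha(0)=\alpha_0$. For small $\varepsilon_0$ we have $Z(x_0)>0$, $Z(x)\le2\|x\|$, and
$$
\dot Z\ge\tfrac12(\|x\|+\delta)-C\mu\|x\|^k .
$$
Suppose that $C\mu\varepsilon^k\le(\varepsilon+\delta)/4$. Since $k\ge1$ and $\|x\|\le\varepsilon$,
$$
C\mu\|x\|^k\le\frac{(\varepsilon+\delta)\|x\|}{4\varepsilon}\le\frac{\|x\|+\delta}{4}.
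$$
Then $\dot Z\ge Z/8$, so $Z$ is unbounded. This is a contradiction.

iii) There are a nonzero $\alpha_0\in\mathbb C^n$ and $\lambda$ with $\operatorname{Re}\lambda>0$ such that
$$
\alpha_0^TDf_0(0)=\lambda\alpha_0^T,\qquad \alpha_0^TG_{k-1}(0)=0.
$$
Apply Proposition 3 to the real and imaginary parts of $\alpha_0$. This gives a complex function $Z(x)=\alpha_0^Tx+O(\|x\|^2)$ with $Z_xG=O(\|x\|^k)$.

Take $q_0=0$, $v=0$ and $d=0$, and choose $x_0$ with $\|x_0\|=\eta$ and $|Z(x_0)|\ge c\eta$. Then
$$
|\dot Z-\lambda Z|\le C(\varepsilon^2+\mu\varepsilon^k).
$$
Since $Z$ is bounded, integrating the derivative of $e^{-\lambda t}Z$ over $[0,\infty)$ gives $c\eta\le C(\varepsilon^2+\mu\varepsilon^k)$. The claim follows for large $D$. $\square$

## V. Applications

We first consider bracket-generating systems, for which nothing is required of the drift beyond Assumption 1.

**Assumption 4.** There is $c_0>0$ such that $G_k(z)G_k(z)^T\succeq c_0I_n$ for all $z\in K$.

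For compact $K$, this only says that $\Delta_k=\mathbb R^n$ on $K$.

**Theorem 4.** Suppose Assumptions 1 and 4 hold. There are $C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $\eta\le\varepsilon/3$ and $\delta\ge0$, an interface of the form (12) ensures
$$
\|x-q\|\le\varepsilon,\qquad \|u-v\|\le\mu:=C(\varepsilon+\delta)\varepsilon^{-k}.
$$
Thus $\Sigma$ is $\varepsilon$-approximately simulated by $\Sigma'$ on $K$, with disturbance level $\delta$, whenever $U'+\mu\mathbb B\subseteq U$.

If Assumption 3 also holds, then
$$
\mu^*(\varepsilon,\eta,\delta)\asymp(\varepsilon+\delta)\varepsilon^{-k} \tag{17}
$$
for every drift when $\delta\ge D\varepsilon$, and for all $\delta\ge0$ in the situation of Theorem 3 ii).

**Proof:** Choose $\varepsilon_0\le1$ so that $G_k^\dagger=G_k^T(G_kG_k^T)^{-1}$ is defined and bounded on $K^{\varepsilon_0}$. Let $M\ge1$ bound $\|G_k^\dagger\|$ there. Let $M$ also bound $1+\|v\|$ and the Lipschitz constant of $f(\cdot,v)$ on $K^1$, for all $v\in U'$. In (12), take
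$$
\ell=\frac{\varepsilon}{12M},\qquad \lambda=24\Big(M+\frac{2\delta}{\varepsilon}\Big),\qquad
u_v=v,\qquad w_v=-\lambda G_k^\dagger(\bar x)(\bar x-q).
$$

Put $s=\|\bar x-z\|$. While $s\le\varepsilon/2$, one has $\|w\|\le\lambda M\varepsilon$. By (13), almost everywhere on the set where $s>0$,
$$
\begin{aligned}
\dot s&\le Ms-\lambda(s-\eta)+2\delta+\frac{\varepsilon}{12}+\frac{\lambda\varepsilon^2}{12}\\
&\le-\lambda(s-\eta)+(M\varepsilon+2\delta)+\frac{\lambda\varepsilon}{12}
=-\lambda\Big(s-\eta-\frac\varepsilon8\Big).
\end{aligned}
$$
Since $s(0)\le\eta+\ell$, we get $s\le\eta+\varepsilon/8<\varepsilon/2$ throughout $\operatorname{dom}v$. Hence $\|x-q\|\le\ell+s+\eta<\varepsilon$, and
$$
\|u-v\|\le C_k\ell^{-k}\lambda M\varepsilon\le C(\varepsilon+\delta)\varepsilon^{-k}.
$$
After reducing $\varepsilon_0$ if necessary, (17) follows from Theorem 3. $\square$

The brackets need not span if the drift takes care of the remaining directions.

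**Assumption 5.** The drift is $C^2$, with bounded second derivative on $K^1$. There are $P\succ0$, $\gamma>0$ and a bounded Lipschitz matrix function $L$ such that
$$
PA_c+A_c^TP\preceq-\gamma P,\qquad A_c=\frac{\partial f}{\partial x}(z,v)+G_k(z)L(z),
$$
for all $z\in K$ and $v\in U'$.

For $k=0$, this is a differential counterpart of the matrix inequality in [1, Section V].

**Theorem 5.** Suppose Assumptions 1 and 5 hold. There are $c_1,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\eta,\delta\le c_1\varepsilon$, an interface of the form (12) ensures
$$
\|x-q\|\le\varepsilon,\qquad \|u-v\|\le C\varepsilon^{1-k}.
$$

**Proof:** Take
$$
V=(x-z)^TP(x-z),\qquad u_v=v,\qquad w_v=L(x)(x-q),
$$
with $r_0=\varepsilon/2$ and $\ell=c_1\varepsilon$, where $c_1\le1/4$. By Taylor's formula,
$$
f(x,v)-f(z,v)+G_k(x)w_v=A_c(x-z)+O(\|x-z\|^2+\eta).
$$
Thus Definition 1 and the bounds of Theorem 2 hold with
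$$
\sigma\le C\varepsilon(\varepsilon^2+\eta),\qquad \Lambda\le C\varepsilon,\qquad b_w\le C\varepsilon,\qquad b_u\le C,
$$
where $C$ does not depend on $c_1$.

It follows that $E^2\le C(c_1+\varepsilon)\varepsilon^2$. For small $c_1$ and $\varepsilon_0$, we get $E<\varepsilon/2$ and $E+\ell+\eta\le\varepsilon$. Theorem 2, applied with $U=\mathbb R^m$, gives the error bound. Finally, $\|u-v\|\le C_kb_w\ell^{-k}\le C\varepsilon^{1-k}$. $\square$

Near a hyperbolic equilibrium, this determines the exponent in the undisturbed setting of [1].

**Proposition 4.** Let $f_0$ be $C^2$ with $f_0(0)=0$, and let $A=Df_0(0)$ have no eigenvalue on the imaginary axis. Suppose that the least $k$ for which $(A,G_k(0))$ is stabilizable exists and is positive, and that $\Delta_0,\dots,\Delta_{k-1}$ have constant rank near $0$. Then, for all sufficiently small compact neighborhoods $K$ and $U'$ of the origin, and every sufficiently small fixed $c_1>0$,
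$$
\mu^*(\varepsilon,c_1\varepsilon,0)\asymp\varepsilon^{1-k}\qquad(\varepsilon\to0).
$$

**Proof:** Choose a constant $L$ making $A+G_k(0)L$ Hurwitz. Its strict Lyapunov inequality persists for $(z,v)$ near $(0,0)$, so Theorem 5 gives the upper bound.

The pair $(A,G_{k-1}(0))$ is not stabilizable and $A$ is hyperbolic. Hence the pair has an uncontrollable eigenvalue with positive real part, and Theorem 3 iii) gives the lower bound. $\square$

**Remark 5.** For $k=0$, the margin is proportional to the precision, as in [1]. For $k=1$, a single sufficiently large bounded input set serves every small precision. For $k\ge2$, the margin grows as $\varepsilon\to0$, and Theorem 3 shows that in general it must.

## VI. Example

Let $r\ge2$. Consider the system with states $x_{ab}$, $1\le a<b\le r+1$, and $r$ inputs,
$$
\dot x_{ab}=f_{0,ab}(x)+x_{a,b-1}\,u_{b-1}+d_{ab},\qquad x_{aa}:=1. \tag{18}
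$$
For $r=2$ and $f_0=0$, it is the nonholonomic integrator. Let $K$ and $U'$ be closed balls centered at the origin.

Arrange the states in an upper unitriangular matrix $X$, and let $E_{ab}$ be the matrix units. The input fields are $XE_{b,b+1}$, and the bracket of the fields $XA$ and $XB$ is $X(AB-BA)$. Therefore
$$
\Delta_j(X)=\operatorname{span}\{XE_{ab}:0<b-a\le2^j\},
$$
while the direction $XE_{1,r+1}$ requires a bracket of length $r$. All ranks are constant, and Assumptions 3 and 4 hold with $k=\lceil\log_2r\rceil$. This attains the lower limit in (3).

For $f_0=0$, Proposition 1 excludes the Lyapunov function required in [2]. Nevertheless, for every locally Lipschitz drift and every fixed $\delta>0$, Theorem 4 gives approximate simulation with
$$
\mu^*(\varepsilon,\varepsilon/3,\delta)\asymp\delta\,\varepsilon^{-\lceil\log_2r\rceil}\qquad(\varepsilon\to0).
$$
Scaling by bracket length gives the order $\delta\varepsilon^{1-r}$. For $r=16$, the exponent falls from $15$ to $4$.

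Without disturbances, and with the unstable drift $f_0(x)=x$, Theorem 3 iii) and Theorem 4 give
$$
\mu^*(\varepsilon,\varepsilon/3,0)\asymp\varepsilon^{1-\lceil\log_2r\rceil}.
$$

## VII. Conclusion

For control-affine systems satisfying Assumption 1, the Lyapunov hypothesis behind the symbolic models of [1] need only hold after brackets are added as virtual inputs. It can be dropped when the brackets span uniformly. The input margin is governed by bracket depth, and its order is optimal under a constant rank condition.

The constants have not been optimized, and they grow rapidly with $m$ and $k$. Two cases remain open: the exact exponent when the deepest brackets are needed only at points where ranks drop, and the optimal margin for smooth drifts when both $\eta$ and $\delta$ are much smaller than $\varepsilon$.
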